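# Spurious principal components of presmoothed sparse functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study principal components analysis of individually smoothed curves when the number of measurements per curve is fixed. Paul and Peng (2008) showed that the resulting covariance estimator has a diverging bias on the diagonal. We determine what this bias does to its eigenvalues and eigenfunctions. Under regularity conditions, an explicit finite number of leading components converge to distorted limits. Every later component concentrates at one point and, after rescaling, approaches an eigenfunction of a Schrödinger operator. At an endpoint the limits are Airy functions. At an interior point they come in pairs, an odd Hermite function and its Hilbert transform. For usual bandwidths these components are reproducible across independent samples, although they explain none of the true variance. At a critical bandwidth they become random. In the endpoint case the first spurious eigenvalue then follows the Tracy–Widom law with parameter $\beta$, and every $\beta>0$ occurs. The conclusions extend to separably correlated curves, up to a common random shift of the eigenvalues.

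## 1 Introduction

Functional data are recorded at finitely many points and with error. A simple way to estimate their principal components is to smooth each curve and diagonalize the empirical covariance of the smoothed curves. This works when each curve is measured densely. In longitudinal studies, however, a subject may contribute only a few measurements.

We consider the model
$$Y_{ij}=X_i(T_{ij})+\sigma\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le m, \tag{1}$$
where $m\ge2$ and $\sigma\ge0$ are fixed. The $X_i$ are copies of a measurable, mean zero process $X$ on $[0,1]$ with covariance $C$, eigenvalues $\lambda_k$ and eigenfunctions $\psi_k$. They are independent except in Theorem 3.3. The $T_{ij}$ are i.i.d. with known density $g$, and the $\varepsilon_{ij}$ are i.i.d. with mean 0 and variance 1. Curves, design points and errors are mutually independent.

Existing theory follows two approaches. The first justifies presmoothing when $m$ grows quickly (Hall, Müller and Wang, 2006; Zhang and Chen, 2007). The second pools the products $Y_{ij}Y_{ij'}$ with $j\neq j'$ (Yao, Müller and Wang, 2005). It now gives sharp rates even for eigenfunctions of growing index (Zhou, Wei and Yao, 2025; Yan and Yao, 2026). Paul and Peng (2008, Proposition 2.1) explained why presmoothing with bandwidth $h$ fails for small $m$. The expected covariance has a ridge along the diagonal, of height of order $1/(mh)$ and width of order $h$. They went on to construct an estimator without the ridge.

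We ask what the principal components of the *unmodified* estimator are. The pointwise calculation does not settle this, because the ridge is unbounded as a function but bounded as an operator. It converges to multiplication by a function $v$, so the limiting operator is not compact and may have only finitely many eigenvalues above its essential spectrum.

Our contributions are as follows.

- We count those eigenvalues. For Brownian motion there is exactly one when $m\le4$, and there are exactly two when $5\le m\le13$, whatever the noise level.
- We find the joint limit of any fixed number of the subsequent eigenvalues and eigenfunctions, assuming only eighth moments.
- We quantify the effect of correlation between curves.

The closest statistical result that we know concerns spectral clustering. Von Luxburg, Belkin and Bousquet (2008) showed that the unnormalized graph Laplacian converges to a multiplication operator minus a compact operator, and that its eigenvectors fail once the essential spectrum is reached. Theorem 3.1 below is the analogue of their result. Distortion by a diagonal bias is also familiar in heteroskedastic PCA (Zhang, Cai and Wu, 2022). These papers do not give scaling limits for the failed components, which are the subject of our main result, Theorem 3.2.

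One of our limits is the stochastic Airy operator. It was proposed by Edelman and Sutton (2007) and established as a random matrix limit by Ramírez, Rider and Virág (2011). Their proof, and later ones such as those of Krishnapur, Rider and Virág (2016) and Kwak (2026), pass through tridiagonal matrices. We borrow from Ramírez, Rider and Virág the use of quadratic forms and compactness. White noise limits of random point potentials go back to Frisch and Lloyd (1960). Our operator is dense, and it contains the covariance $C$, which is much larger than the fluctuations under study. We handle $C$ by the Birman–Schwinger principle, with a renormalization of the kind used for singular rank one perturbations (Albeverio and Kurasov, 2000).

Section 2 defines the estimator and the limiting operators, and Section 3 states the results. Section 4 outlines the main proof, and Section 5 discusses its scope. The details are in the appendices.

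## 2 Method

### 2.1 The presmoothed covariance

We assume throughout:

**A1** $C$ is continuous, $g$ is continuous and positive on $[0,1]$, $\sup_t\mathbb EX(t)^8<\infty$ and $\mathbb E\varepsilon_{11}^8<\infty$.

**B1** $K$ is a symmetric probability density of bounded variation, supported in $[-1,1]$.

Put $\kappa=\int x^2K(x)\,dx$, $K_h=h^{-1}K(\cdot/h)$ and $Z_{ij}=Y_{ij}/g(T_{ij})$. Define
$$\widetilde X_i(t)=\frac1m\sum_{j=1}^mZ_{ij}K_h(t-T_{ij}),\qquad \widetilde C=\frac1n\sum_{i=1}^n\widetilde X_i\otimes\widetilde X_i. \tag{2}$$
For uniform $g$ this is the naive estimator of Paul and Peng (2008, Section 2.1). Its eigenvalues on $L^2[0,1]$ are $\widehat\lambda_1\ge\widehat\lambda_2\ge\cdots$, with orthonormal eigenfunctions $\widehat\psi_k$.

### 2.2 Two limiting operators

The first operator describes (2) on the original scale. Let
$$v(t)=\frac{C(t,t)+\sigma^2}{m\,g(t)},\qquad v_*=\max_tv(t),\qquad Af=\Big(1-\frac1m\Big)Cf+vf.$$
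Operators of this form are known as Friedrichs models. The essential spectrum of $A$ is the range of $v$. Let $\mu_1\ge\mu_2\ge\cdots$ be its max–min values. These are its eigenvalues above $v_*$, followed by $v_*,v_*,\dots$ if there are only finitely many.

The second operator describes (2) near the maximum of $v$. Let $p\ge1$ and $\tau\ge0$, and let $\Omega$ be $(0,\infty)$ or $\mathbb R$. Let $\mathcal V$ be the Hilbert space of functions on $\mathbb R$ with
$$\|u\|_{\mathcal V}^2=\int\{u'^2+(1+|x|^p)u^2\}\,dx<\infty,$$
and let $\mathcal V_\Omega$ consist of those that vanish off $\Omega$. For a standard Brownian motion $B$ on $\Omega$, set to zero off $\Omega$, define
$$Q(u)=\int(u'^2+|x|^pu^2)\,dx+\tau\int u^2\,dB,\qquad u\in\mathcal V_\Omega. \tag{3}$$
The last integral is defined pathwise in Appendix A. Let $\mathcal H$ be the self-adjoint operator on $L^2(\Omega)$ associated with $Q$ on the form domain
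$$\mathcal V_\Omega\quad\text{if }p=1,\qquad\qquad\Big\{u\in\mathcal V_\Omega:\int u=0\Big\}\quad\text{if }p>1. \tag{4}$$
Both domains are dense in $L^2(\Omega)$. The operator $\mathcal H$ has compact resolvent, and we write $\Lambda_1\le\Lambda_2\le\cdots$ for its eigenvalues.

For $p=1$, $\Omega=(0,\infty)$ and $\tau=2/\sqrt\beta$, this is the stochastic Airy operator. Its eigenvalues are almost surely simple, and the law of $-\Lambda_1$ is the Tracy–Widom law $TW_\beta$ (Ramírez, Rider and Virág, 2011).

## 3 Asymptotic properties

We begin with the limit on the original scale.

**Theorem 3.1.** *Suppose that $h\to0$ and $n^2h^3\to\infty$. For every fixed $k$:*

*(i) $\widehat\lambda_k\to\mu_k$ in probability.*

*(ii) If $\mu_k>v_*$ is a simple eigenvalue of $A$, then $\widehat\psi_k$ converges in probability in $L^2$, up to sign, to its eigenfunction.*

*(iii) If $\widehat\psi_k$ is consistent for $\psi_k$, then $v$ is almost everywhere constant on $\{\psi_k\ne0\}$. If $v$ is constant and $\lambda_k>0$ is simple, then $\widehat\psi_k$ is consistent.*

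This says nothing about $\widehat\psi_k$ when $\mu_k=v_*$. To treat that case, put $w=v_*-v$ and assume:

**C1** $v$ has a unique maximizer $t_0$, $C(t_0,t_0)>0$, and $w(t)\sim a|t-t_0|^p$ as $t\to t_0$, for some $a>0$ and $p\ge1$.

**C2** With $C^\circ(s,t)=C(s,t)-C(s,t_0)C(t_0,t)/C(t_0,t_0)$, we have $\int_0^1C^\circ(t,t)/w(t)\,dt<\infty$. Moreover, 1 is not an eigenvalue of the trace class operator $\Gamma$ with kernel
$$\Gamma(s,t)=\Big(1-\frac1m\Big)\frac{C^\circ(s,t)}{\sqrt{w(s)w(t)}}.$$

By reflection we may take $t_0<1$. Set $\Omega=(0,\infty)$ if $t_0=0$, and $\Omega=\mathbb R$ otherwise.

For smooth $v$, the typical cases are an endpoint maximum with $p=1$ and an interior maximum with $p=2$. Since $C^\circ(t,t)\le\mathbb E(X(t)-X(t_0))^2$, the integral in **C2** is finite in the first case for any Hölder covariance. It is finite in the second case for any twice continuously differentiable covariance.

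Define, counting multiplicity,
$$J=1+\#\{\text{eigenvalues of }\Gamma\text{ greater than }1\}. \tag{5}$$
The length scale, eigenvalue scale and noise level are
$$\ell=\Big(\frac{\kappa v_*h^2}{a}\Big)^{1/(p+2)},\qquad\delta=a\ell^p,\qquad\tau_n^2=\frac q{n\ell\delta^2},\quad\text{where }\ q=\frac{\mathbb E(X(t_0)+\sigma\varepsilon_{11})^4}{(m\,g(t_0))^3}.$$
Let $\widehat u_k(x)=\sqrt\ell\,\widehat\psi_{J+k}(t_0+\ell x)$, extended by zero to $\mathbb R$.

**Theorem 3.2.** *Under **C1** and **C2**, the operator $A$ has exactly $J$ eigenvalues above $v_*$. Suppose that $h\to0$ and $\tau_n\to\tau\in[0,\infty)$. Then the samples and $B$ can be defined on one probability space so that, for every fixed $k\ge1$,*
$$\frac{v_*-\widehat\lambda_{J+k}}{\delta}\to\Lambda_k,\qquad \operatorname{dist}_{L^2}\big(\widehat u_k,\ \ker(\mathcal H-\Lambda_k)\big)\to0 \tag{6}$$
*in probability.*

In particular $\widehat\psi_{J+k}$ tends weakly to zero. The true variance $\langle\widehat\psi_{J+k},C\widehat\psi_{J+k}\rangle$ that it explains therefore tends to zero, while its estimated variance tends to $v_*>0$. We call these components *spurious*. The two typical cases are explicit.

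**Corollary 3.1 (endpoint maximum).** *Assume **C1** and **C2** with $t_0=0$ and $p=1$, and let $h\to0$.*

*(i) If $nh^2\to\infty$, then $-\Lambda_k$ is the $k$-th zero of the Airy function $\mathrm{Ai}$. Up to sign, $\widehat u_k$ converges in probability to the normalized function $\mathrm{Ai}(x-\Lambda_k)$, $x>0$.*

*(ii) If $4a\kappa v_*nh^2/q\to\beta\in(0,\infty)$, then*
$$\frac{\widehat\lambda_{J+1}-v_*}{(a^2\kappa v_*h^2)^{1/3}}\Longrightarrow TW_\beta.$$
*Jointly with this, the $\widehat u_k$ converge in law, up to sign, to the eigenfunctions of the stochastic Airy operator.*

**Corollary 3.2 (interior maximum).** *Assume **C1** and **C2** with $0<t_0<1$ and $p=2$. If $h\to0$ and $nh^{5/2}\to\infty$, then for each $j\ge1$ both $\widehat\lambda_{J+2j-1}$ and $\widehat\lambda_{J+2j}$ equal*
$$v_*-(4j-1)\sqrt{a\kappa v_*}\,h+o_P(h).$$
*The span of $\widehat u_{2j-1}$ and $\widehat u_{2j}$ converges in probability to the span of the Hermite function of degree $2j-1$ and its Hilbert transform.*

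The familiar choices $h\asymp n^{-1/5}$ and $h\asymp n^{-1/6}$ fall in these deterministic regimes. Two independent samples of the same size then produce asymptotically the same spurious components, or the same spurious planes. Stability under sample splitting cannot expose them.

The next result evaluates $J$ in an example. It also shows that $A$ can have infinitely many eigenvalues above $v_*$ when the integral in **C2** diverges.

**Proposition 3.1.** *Let $g\equiv1$ and $\sigma\ge0$.*

*(i) If $X$ is Brownian motion, then **C1** and **C2** hold for every $m\ge2$, with an endpoint maximum and $p=1$. Moreover,*
$$J=1+\#\{k:\ j_{1,k}<2\sqrt{m-1}\},$$
*where $j_{1,k}$ are the positive zeros of the Bessel function of order one. Thus $J=1$ for $m\le4$, $J=2$ for $5\le m\le13$, and $J=3$ for $14\le m\le26$.*

*(ii) If $X$ is a Brownian bridge, then $\mu_k>v_*$ for all $k$, and*
$$\mu_k-v_*\asymp\exp\big(-\pi k/\sqrt{m-5/4}\big).$$

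The geometric accumulation in (ii) comes from an inverse square potential, as in the Efimov effect of quantum mechanics.

Finally we allow the separable correlation considered by Paul and Peng.

**C3** $X_i=\sum_{\nu=1}^M\sqrt{\lambda_\nu}\,\xi_{i\nu}\psi_\nu$ with $M$ fixed. The scores are jointly Gaussian and centered, with $\mathbb E\xi_{i\nu}\xi_{j\nu'}=\rho_{ij}\mathbf 1\{\nu=\nu'\}$ and $\rho_{ii}=1$. The functions $g$ and $\psi_\nu$ are Lipschitz.

Put $r_n^2=n^{-2}\sum_{i,j}\rho_{ij}^2$ and $\overline v(t)=\{n^{-1}\sum_iX_i(t)^2+\sigma^2\}/(m\,g(t))$.

**Theorem 3.3.** *Assume **C1**–**C3**, $h\to0$, $\tau_n\to\tau<\infty$ and $r_n=o(\ell^{p-1})$. Then (6) holds with $v_*$ replaced by $\overline v(t_0)$. The shift $\overline v(t_0)-v_*$ is $o_P(\delta)$ if and only if $r_n=o(\ell^p)$.*

For $p=1$, the spurious eigenfunctions and eigenvalue gaps thus have the same limits as for independent curves whenever $r_n\to0$. No further bound on the norm of the correlation matrix is needed. If $\rho_{ij}\asymp(1+|i-j|)^{-d}$, the shift is negligible in the Tracy–Widom regime exactly when $d>1/3$.

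## 4 Outline of the proof of Theorem 3.2

We use one letter for a quadratic form, its bilinear form and its operator. The constant $c$ does not depend on $n$ and may change from line to line.

### 4.1 Decomposition of the quadratic form

Let $\Omega_n=\{x:t_0+\ell x\in[0,1]\}$ and $\eta=h/\ell$. Then $\delta=\kappa v_*\eta^2$, and $\eta\to0$. To $f\in L^2[0,1]$, extended by zero, associate
$$F=K_h*f,\qquad u(x)=\sqrt\ell f(t_0+\ell x),\qquad U=K_\eta*u=\sqrt\ell F(t_0+\ell\,\cdot).$$
Write $\mathcal Kf$ for the restriction of $F$ to $[0,1]$. The operator $\mathcal K$ is a self-adjoint contraction that tends strongly to the identity.

The measure $\nu_n$ that puts mass $Z_{ij}^2/(nm^2)$ at each $T_{ij}$ has expectation $v(t)\,dt$. Separating the terms $j=j'$ in $\langle f,\widetilde Cf\rangle$ gives the identity
$$\delta^{-1}\langle f,(v_*-\widetilde C)f\rangle=H_n(u)-S_n(u),\qquad H_n=D_n+W_n+N_n-E_n, \tag{7}$$
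where
$$D_n(u)=\frac1{\kappa\eta^2}\Big(\|u\|^2-\int_{\Omega_n}U^2\Big),\qquad W_n(u)=\frac1\delta\int_0^1wF^2,$$
$$N_n(u)=\int U^2\,db_n,\qquad S_n(u)=\frac{1-1/m}{\delta}\langle\mathcal Kf,C\mathcal Kf\rangle,$$
$$E_n(u)=\frac1{\delta nm^2}\sum_i\sum_{j\ne j'}\Big\{Z_{ij}Z_{ij'}F(T_{ij})F(T_{ij'})-\langle\mathcal Kf,C\mathcal Kf\rangle\Big\}.$$
Here $b_n(0)=0$ and, for $x<y$,
$$b_n(y)-b_n(x)=(\ell\delta)^{-1}(\mathbb E\nu_n-\nu_n)\big((t_0+\ell x,t_0+\ell y]\big).$$
We measure all terms against the deterministic form $P_n(u)=D_n(u)+W_n(u)+\|u\|^2$.

### 4.2 The sampling error

For a càdlàg function $b$, let
$$\|b\|_*=\sup_{k\in\mathbb Z}\ (1+|k|)^{-1/3}\sup_{k\le x\le k+1}|b(x)-b(k)|.$$

**Proposition 4.1.** *(i) $\|B\|_*<\infty$ almost surely, and there is a coupling under which $\|b_n-\tau B\|_*\to0$ in probability.*

*(ii) $\epsilon_n:=\sup_{u\neq0}|E_n(u)|/P_n(u)\to0$ in probability.*

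By passing to subsequences, it is enough to prove (6) for a fixed realization on which $\|B\|_*<\infty$ and both limits hold. In the rest of this section and in Appendix D, constants may depend on that realization.

Lemmas A.3 and A.4 give
$$|N_n(u)|+|E_n(u)|\le cP_n(u)^{5/6}\|u\|^{1/3}+\epsilon_nP_n(u).$$
By Young's inequality we can fix $z$ such that, for large $n$,
$$\tfrac12P_n\le H_n+z\le cP_n,\qquad Q+z\ge\tfrac12\|\cdot\|_{\mathcal V}^2. \tag{8}$$
Let $G_n=(H_n+z)^{-1}$. For a continuous linear functional $\theta$ on $\mathcal V_\Omega$, let $G\theta\in\mathcal V_\Omega$ solve $(Q+z)(G\theta,\cdot)=\theta$. We identify $L^2$ functions with functionals and extend operators by zero to $L^2(\mathbb R)$.

**Proposition 4.2.** *Let $\theta_n$ be linear functionals with $|\theta_n(u)|\le cP_n(u)^{1/2}$. Suppose that $\theta_n(\chi)\to\theta(\chi)$ for all $\chi\in C_c^\infty(\Omega)$, with $\theta$ as above. Then $G_n\theta_n\to G\theta$ in $L^2$, and $K_\eta*G_n\theta_n\to G\theta$ weakly in $\mathcal V$. In particular, $\|G_n-G\|\to0$ on $L^2(\mathbb R)$.*

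### 4.3 The effect of the true covariance

Choose a continuous map $\phi$ from $[0,1]$ into a separable Hilbert space $\mathbb F$ with $\langle\phi(s),\phi(t)\rangle=(1-1/m)C(s,t)$. For example, take $\phi(t)=\sqrt{1-1/m}\,X(t)$ in the closed linear span of the process.

Let $e=\phi(t_0)/\|\phi(t_0)\|$, and write $\phi=\alpha e+\phi^\circ$ with $\phi^\circ\perp e$. The operator
$$\Gamma_0=\int_0^1\frac{\phi^\circ\otimes\phi^\circ}{w}$$
on $e^\perp$ has the same nonzero eigenvalues as $\Gamma$. In the direction $e$ the corresponding integral diverges, that is, $L_n=\int_0^1\alpha^2/(w+\delta)\to\infty$. We therefore renormalize, setting
$$\phi_n=L_n^{-1/2}\alpha e+\phi^\circ,\qquad\Phi_nu=\delta^{-1/2}\int_0^1\phi_nF,\qquad\Delta_n=L_n^{-1}\oplus I.$$
Direct sums refer to $\mathbb F=\mathbb Re\oplus e^\perp$. Then $S_n=\Phi_n^*\Delta_n^{-1}\Phi_n$ and $\Delta_n\to0\oplus I$.

Define a functional $\zeta$ on $\mathcal V_\Omega$ by $\zeta=0$ if $p=1$, and by
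$$\zeta(u)=\Big(\int_\Omega\frac{dx}{1+|x|^p}\Big)^{-1/2}\int u\qquad\text{if }p>1.$$

**Proposition 4.3.** *The following hold in operator norm.*

*(i) $\Pi_n:=\int_0^1\phi_n\otimes\phi_n/(w+\delta)\to1\oplus\Gamma_0$.*

*(ii) $G_n\Phi_n^*$ converges to the map $y\mapsto\langle e,y\rangle G\zeta$.*

*(iii) $\Gamma_n:=\Phi_nG_n\Phi_n^*=\gamma_n\oplus\Gamma_0+o(1)$, where $1/c\le\gamma_n\le c$. If $p>1$, then $\gamma_n\to\zeta(G\zeta)$.*

*Proof of Theorem 3.2.* By Lemma A.2, the number of eigenvalues of $A$ above $v_*+\delta$ is the negative index of $\Delta_n-\Pi_n$. This operator tends to $(-1)\oplus(I-\Gamma_0)$, which is invertible by **C2** and has negative index $J$. Letting $\delta\to0$ proves the first assertion.

Similarly, $\Delta_n-\Gamma_n=(-\gamma_n)\oplus(I-\Gamma_0)+o(1)$ has negative index $J$ and a uniformly bounded inverse for large $n$. Put $\mathcal T_n=H_n+z-S_n$. By Lemma A.2, $\mathcal T_n$ has negative index $J$, and
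$$\mathcal T_n^{-1}=G_n+G_n\Phi_n^*(\Delta_n-\Gamma_n)^{-1}\Phi_nG_n.$$
Hence $\mathcal T_n^{-1}$ converges in norm to
$$G_\infty=G\quad(p=1),\qquad\qquad G_\infty=G-\frac{G\zeta\otimes G\zeta}{\zeta(G\zeta)}\quad(p>1).$$
In the second case $\zeta(G_\infty y)=0$ for all $y\in L^2$, and $(Q+z)(G_\infty y,\chi)=\langle y,\chi\rangle$ whenever $\zeta(\chi)=0$. So in both cases $G_\infty=(\mathcal H+z)^{-1}$, with the domain (4).

By (7), the eigenvalues of $\mathcal T_n$ are $(v_*-\widehat\lambda_j)/\delta+z$, and exactly the first $J$ are negative. The $k$-th largest eigenvalue of $\mathcal T_n^{-1}$ is therefore $\{(v_*-\widehat\lambda_{J+k})/\delta+z\}^{-1}$, with eigenfunction $\widehat u_k$. By Weyl's inequality it tends to $(\Lambda_k+z)^{-1}$. It follows that
$$\big\|\big(G_\infty-(\Lambda_k+z)^{-1}\big)\widehat u_k\big\|\to0.$$
This eigenvalue of $G_\infty$ is isolated, so (6) follows. ∎

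## 5 Discussion

Under **C1** and **C2**, the scree plot of the presmoothed covariance shows $J$ separated eigenvalues followed by a plateau at $v_*$. The components on the plateau have regular shapes, but these reflect only the smoother and the local behavior of $(C(t,t)+\sigma^2)/g(t)$. They occur even when $\sigma=0$. The off-diagonal part of $C$ affects their limits only through the index $J$ and, for $p>1$, the constraint $\int u=0$.

The inconsistency depends on $m$ being bounded. The bound (9) in Appendix B is uniform in $m$. Under the bandwidth conditions of Theorem 3.1, it follows that $\|\widetilde C-C\|\to0$ in probability whenever $m\to\infty$, however slowly. The condition $mh\to\infty$, which removes the pointwise bias, is not needed for the eigenfunctions.

Several questions remain open. We have not treated $\tau_n\to\infty$, the threshold case in which 1 is an eigenvalue of $\Gamma$, or smoothers with a random denominator. We also give no rate in (6). For $p=1$ the effect of $C$ disappears because a logarithmic integral diverges, so we expect the convergence to be slow.

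## 6 Appendix

### Appendix A: Auxiliary lemmas

**Lemma A.1.** *For independent self-adjoint finite rank random operators $R_i$,*
$$\mathbb E\Big\|\sum_i(R_i-\mathbb ER_i)\Big\|^4\le16\sum_i\mathbb E\operatorname{tr}R_i^4+3\operatorname{tr}\Big[\Big(\sum_i\mathbb ER_i^2\Big)^2\Big].$$

*Proof.* Let $\overline R_i=R_i-\mathbb ER_i$. Bound the fourth power of the norm by the trace of the fourth power, and expand. Only terms with four equal indices or two distinct pairs have nonzero mean. For the former, use the triangle inequality in the Schatten 4-norm and Jensen's inequality. For the latter, use $\operatorname{tr}(RSRS)\le\operatorname{tr}(R^2S^2)$ and $\mathbb E\overline R_i^2\preceq\mathbb ER_i^2$. ∎

The negative index of an operator is the largest dimension of a subspace on which its form is negative definite. The next lemma combines the Birman–Schwinger principle with Woodbury's identity.

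**Lemma A.2.** *Let $H$ and $\Delta$ be bounded, positive and boundedly invertible, and let $\Phi$ be bounded. Then $H-\Phi^*\Delta^{-1}\Phi$ and $\Delta-\Phi H^{-1}\Phi^*$ have the same negative index. If the second is invertible, the first has inverse*
$$H^{-1}+H^{-1}\Phi^*(\Delta-\Phi H^{-1}\Phi^*)^{-1}\Phi H^{-1}.$$

*Proof.* With $R=\Delta^{-1/2}\Phi H^{-1/2}$, the two operators are congruent to $I-R^*R$ and $I-RR^*$. The inverse is checked by multiplication. ∎

**Lemma A.3.** *For $u\in L^2(\Omega_n)$ and $U=K_\eta*u$,*
$$\|U\|_{\mathcal V}^2+\eta^{-2}\|u-U\|^2\le cP_n(u),\qquad U(x)^2\le c(1+|x|)^{-1/2}P_n(u).$$
*If $U$ is supported in $\Omega_n$, then $D_n(\cdot,u)$ is given by a Fourier multiplier that lies in $[0,\xi^2]$ and tends pointwise to $\xi^2$.*

*Proof.* The characteristic function $\widehat K$ is real, satisfies $|\widehat K(y)|<1$ for $y\ne0$, and equals $1-\kappa y^2/2+O(y^4)$ near zero. Bounded variation gives $|y\widehat K(y)|\le c$. Consequently
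$$y^2\widehat K(y)^2+(1-\widehat K(y))^2\le c\,(1-\widehat K(y)^2).$$
Since
$$\kappa\eta^2D_n(u)=(\|u\|^2-\|U\|^2)+\int_{\Omega_n^c}U^2,$$
Plancherel's theorem bounds $\|U'\|^2+\eta^{-2}\|u-U\|^2$ by $cD_n(u)$.

On $\Omega_n$ we have $w(t_0+\ell x)/\delta\asymp|x|^p$ by **C1**. On the support of $U$ we have $|x|^p\le c\ell^{-p}\le c\eta^{-2}$. Hence $\int|x|^pU^2\le cW_n(u)+cD_n(u)$, which proves the first bound.

For $x\ge0$, the second bound follows from $U(x)^2\le2\int_x^\infty|UU'|$ and the Cauchy–Schwarz inequality. The case $x<0$ is symmetric.

The multiplier in the last assertion is $(1-\widehat K(\eta\xi)^2)/(\kappa\eta^2)$, and $1-\widehat K(y)^2\le2(1-\widehat K(y))\le\kappa y^2$. ∎

For $U\in\mathcal V$ and $\|b\|_*<\infty$, define $\int U^2db$ to be
$$N_b(U)=\sum_{k\in\mathbb Z}\Big[U(k+1)^2\{b(k+1)-b(k)\}-\int_k^{k+1}(U^2)'(x)\{b(x)-b(k)\}\,dx\Big].$$
This is the Stieltjes integral when $b$ has bounded variation. It equals $-\int(U^2)'b$ when $U$ has compact support.

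**Lemma A.4.** *We have $|N_b(U)|\le c\|b\|_*\|U\|_{\mathcal V}^{5/3}\|U\|^{1/3}$. If $\|b_n-b\|_*\to0$, and $U_n\to U$ and $V_n\to V$ weakly in $\mathcal V$, then $N_{b_n}(U_n,V_n)\to N_b(U,V)$.*

*Proof.* The $k$-th term is at most $\|b\|_*(1+|k|)^{1/3}\int_k^{k+1}(U^2+4|UU'|)$ in absolute value. The sum is therefore at most $c\|b\|_*\|U\|_{\mathcal V}\|(1+|x|)^{1/3}U\|$, and Hölder's inequality gives the bound.

The embedding of $\mathcal V$ in $L^2(\mathbb R)$ is compact, so the bound gives $N_b(U_n-U)\to0$. Also $N_b(U,U_n-U)\to0$ by weak convergence, and $N_{b_n-b}(U_n)\to0$. Thus $N_{b_n}(U_n)\to N_b(U)$, and polarization finishes the proof. ∎

This bound and the compact embedding also show that $Q$ is closed and bounded below, and that $\mathcal H$ has compact resolvent.

### Appendix B: Proof of Theorem 3.1

Taking expectations in $\langle f,\widetilde Cf\rangle$ gives $\mathbb E\widetilde C=\mathcal KA\mathcal K$. Let $R_i=\widetilde X_i\otimes\widetilde X_i$, and let $k_t$ be the restriction of $K_h(\cdot-t)$ to $[0,1]$. By Jensen's inequality,
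$$\|\widetilde X_i\|^2\le\frac c{mh}\sum_jZ_{ij}^2,\qquad R_i\preceq\frac1m\sum_jZ_{ij}^2\,k_{T_{ij}}\otimes k_{T_{ij}}.$$
Since $R_i^2=\|\widetilde X_i\|^2R_i$, we get $\mathbb ER_i^2\preceq ch^{-1}\mathcal K^2$ and $\mathbb E\operatorname{tr}R_i^4\le ch^{-4}$. Also $\operatorname{tr}\mathcal K^4\le\operatorname{tr}\mathcal K^2\le c/h$. Lemma A.1 yields
$$\mathbb E\|\widetilde C-\mathcal KA\mathcal K\|^4\le c\,(n^{-3}h^{-4}+n^{-2}h^{-3})\to0. \tag{9}$$

The operator $\mathcal KA\mathcal K$ has the same nonzero eigenvalues as $A^{1/2}\mathcal K^2A^{1/2}\preceq A$. Its $k$-th eigenvalue is thus at most $\mu_k$. It converges strongly to $A$, so the max–min principle on fixed $k$-dimensional subspaces gives the matching lower limit. This proves (i).

In (ii), the unit eigenfunction $\varphi$ of $A$ satisfies $\|(\widetilde C-\mu_k)\varphi\|\to0$ in probability. By (i), the eigenvalues of $\widetilde C$ other than $\widehat\lambda_k$ stay away from $\mu_k$. Hence $|\langle\varphi,\widehat\psi_k\rangle|\to1$.

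For (iii), consistency and (9) imply $A\psi_k=\mu_k\psi_k$. That is, $v\psi_k=\{\mu_k-(1-1/m)\lambda_k\}\psi_k$. The statement for constant $v$ follows from (ii). ∎

### Appendix C: Proof of Proposition 4.1

Note first that $1/(n\ell)=\tau_n^2\delta^2/q\to0$.

**Part (i).** Fix $j$ and an interval $I$ of length $\ell r$, where $r\le1$. The pairs $(T_{ij},Z_{ij})$ are independent over $i$. Symmetrize with random signs, condition on the data, and order the $T_{ij}$. Doob's and Khintchine's inequalities then bound the fourth moment of the largest centered partial sum of the $Z_{ij}^2$ over $I$ by
$$c\,\mathbb E\Big(\sum_iZ_{ij}^4\mathbf 1\{T_{ij}\in I\}\Big)^2\le c\{(n\ell r)^2+n\ell r\}.$$
Summing over $j$ and normalizing gives, uniformly in $y$,
$$\mathbb E\sup_{y\le x\le y+r}|b_n(x)-b_n(y)|^4\le c\tau_n^4\Big(r^2+\frac r{n\ell}\Big). \tag{10}$$
Covering a compact set by $O(1/r)$ intervals of length $r$ shows that $b_n$ is asymptotically equicontinuous there.

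By **A1** and interpolation, $t\mapsto\mathbb E(X(t)+\sigma\varepsilon_{11})^4$ is continuous. The increments of $b_n$ over bounded intervals $I$ and $I'$ therefore have covariance
$$\frac1{nm^4\ell^2\delta^2}\Big[m\ell\Big\{\frac{\mathbb E(X(t_0)+\sigma\varepsilon_{11})^4}{g(t_0)^3}\,|I\cap I'\cap\Omega|+o(1)\Big\}+O(\ell^2)\Big].$$
The $O(\ell^2)$ term contains the pairs $j\ne j'$ and the products of means. The covariance tends to $\tau^2|I\cap I'\cap\Omega|$.

Each increment is a sum of $n$ independent centered terms whose fourth moments add up to $O(\tau_n^4/(n\ell))$. Lyapunov's theorem and equicontinuity give $b_n\Rightarrow\tau B$. By Skorokhod's representation we may assume almost sure, locally uniform convergence. We then draw the $n$-th sample from its conditional law given $b_n$.

By (10) with $r=1$ and Markov's inequality, the terms with $|k|>R$ in $\|b_n\|_*$ exceed $\epsilon$ with probability at most $c\epsilon^{-4}R^{-1/3}$. The same bound holds for $B$. This proves (i).

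**Part (ii).** Give $L^2(\Omega_n)$ the inner product $P_n$. In this space, let $k_t$ represent the functional $u\mapsto\delta^{-1/2}F(t)$, and put $\Sigma=\int_0^1k_t\otimes k_t\,dt$. By Lemma A.3,
$$P_n(k_t)\le c(\delta\ell)^{-1}(1+|t-t_0|/\ell)^{-1/2}.$$
Together with $\int F^2\le P_n(u)$, this gives
$$\|\Sigma\|\le\delta^{-1},\qquad\operatorname{tr}\Sigma\le c\delta^{-1}\ell^{-1/2},\qquad\int_0^1P_n(k_t)^2dt\le c\delta^{-2}\ell^{-3/2}.$$

Fix $j\ne j'$. Put $V_i=Z_{ij}Z_{ij'}\,k_{T_{ij}}\otimes k_{T_{ij'}}$ and $R_i=(V_i+V_i^*)/2$. The form $E_n$ is $m^{-2}$ times the sum, over such pairs, of the forms of $n^{-1}\sum_i(R_i-\mathbb ER_i)$.

We have $R_i^2\preceq(V_iV_i^*+V_i^*V_i)/2$. Conditioning on the design points and using **A1**, we obtain
$$\mathbb ER_i^2\preceq c(\operatorname{tr}\Sigma)\Sigma,\qquad\mathbb E\operatorname{tr}R_i^4\le c\Big(\int_0^1P_n(k_t)^2dt\Big)^2.$$
Lemma A.1 and $\operatorname{tr}\Sigma^2\le\|\Sigma\|\operatorname{tr}\Sigma$ now give
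$$\mathbb E\epsilon_n^4\le c\,(n^{-3}\delta^{-4}\ell^{-3}+n^{-2}\delta^{-4}\ell^{-3/2})\le c\tau_n^4\{(n\ell)^{-1}+\ell^{1/2}\}\to0.\qquad∎$$

### Appendix D: Proofs of Propositions 4.2 and 4.3

We use the following criterion. If $R$ is compact and $R_ny_n\to Ry$ whenever $y_n\to y$ weakly, then $\|R_n-R\|\to0$.

**Proof of Proposition 4.2.** Let $u_n=G_n\theta_n$. By (8), $\frac12P_n(u_n)\le\theta_n(u_n)$, so $P_n(u_n)$ is bounded. By Lemma A.3, every subsequence has a further subsequence along which $U_n\to u$ weakly in $\mathcal V$ and $u_n\to u$ in $L^2$. Each $u_n$ vanishes off $\Omega$, so $u\in\mathcal V_\Omega$.

Let $\chi\in C_c^\infty(\Omega)$. For large $n$, the function $K_\eta*\chi$ is supported in a fixed compact subset of $\Omega_n$, and it converges to $\chi$ in $\mathcal V$. In particular $P_n(\chi)$ is bounded. We have:

- $D_n(u_n,\chi)\to\int u'\chi'$, by Lemma A.3;
- $W_n(u_n,\chi)\to\int|x|^pu\chi$, by **C1**;
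- $N_n(u_n,\chi)\to N_{\tau B}(u,\chi)$, by Lemma A.4;
- $E_n(u_n,\chi)\to0$, since $\epsilon_n\to0$.

Thus $(Q+z)(u,\chi)=\theta(\chi)$. Such $\chi$ are dense in $\mathcal V_\Omega$, so $u=G\theta$. Taking for $\theta_n$ a weakly convergent sequence in $L^2$ and applying the criterion gives $\|G_n-G\|\to0$. ∎

**Proof of Proposition 4.3(i).** The $(e,e)$ entry of $\Pi_n$ equals 1. The block on $e^\perp$ tends to $\Gamma_0$ by **C2** and dominated convergence. Splitting the integral at $|t-t_0|=r$ bounds the off-diagonal block by
$$\Big(\int_{|t-t_0|\le r}\frac{\|\phi^\circ\|^2}w\Big)^{1/2}+c_rL_n^{-1/2}.$$
Let $n\to\infty$ and then $r\to0$.

**Proof of (ii).** By the Cauchy–Schwarz inequality and (i),
$$\|\Phi_nu\|^2\le\|\Pi_n\|\,\delta^{-1}\int_0^1(w+\delta)F^2\le cP_n(u). \tag{11}$$
For $u=\chi\in C_c^\infty(\Omega)$, the function $F$ is supported within $O(\ell)$ of $t_0$. The same inequality restricted to that set, together with **C2**, shows that the component of $\Phi_n\chi$ in $e^\perp$ tends to zero.

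For the other component,
$$\langle e,\Phi_nu\rangle=I_n^{-1/2}\int_{\Omega_n}\alpha(t_0+\ell x)U(x)\,dx,\qquad I_n=\frac{\delta L_n}\ell=\int_{\Omega_n}\frac{\alpha(t_0+\ell x)^2\,dx}{1+w(t_0+\ell x)/\delta}. \tag{12}$$
If $p=1$, then $I_n\asymp\log(1/\ell)$. If $p>1$, then $I_n\to\alpha(t_0)^2\int_\Omega(1+|x|^p)^{-1}dx$. In both cases $\Phi_n\chi\to\zeta(\chi)e$.

If $y_n\to y$ weakly in $\mathbb F$, Proposition 4.2 therefore applies with $\theta_n=\Phi_n^*y_n$ and $\theta=\langle e,y\rangle\zeta$. The criterion gives (ii).

**Proof of (iii).** By (8) and (11), $\Gamma_n$ is bounded uniformly in $n$.

*Step 1: the restriction to $e^\perp$.* Let $y_n\to y$ weakly in $e^\perp$. By dominated convergence, $\varphi_n=\langle y_n,\phi^\circ\rangle$ tends to $\varphi=\langle y,\phi^\circ\rangle$ in $L^2(dt/w)$. Given $\epsilon>0$, choose $\chi\in L^2[0,1]$ with
$$\int_0^1(\varphi-w\chi)^2/w\le\epsilon^2.$$
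One can take $\chi=\varphi/w$ outside a small neighborhood of $t_0$, and zero inside it.

Let $u_n^\chi$ be the rescaled function associated with $f=\delta^{1/2}\chi$. Then
$$\|u_n^\chi\|\to0,\qquad D_n(u_n^\chi)=v_*(\|\chi\|^2-\|\mathcal K\chi\|^2)\to0,\qquad W_n(u_n^\chi)=O(1).$$
Hence $K_\eta*u_n^\chi\to0$ weakly in $\mathcal V$. Lemma A.4, applied along weakly convergent subsequences, shows that $N_n(u_n^\chi,u)\to0$ uniformly over $P_n(u)\le1$. The same holds for $D_n(u_n^\chi,u)$, $E_n(u_n^\chi,u)$ and $\langle u_n^\chi,u\rangle$. Uniformly over such $u$, therefore,
$$\langle y_n,\Phi_nu\rangle-(H_n+z)(u_n^\chi,u)=\delta^{-1/2}\int_0^1(\varphi_n-w\mathcal K\chi)F+o(1).$$
The right side is at most $\epsilon+o(1)$ in absolute value, since $\delta^{-1}\int_0^1wF^2\le1$. By (8),
$$P_n(G_n\Phi_n^*y_n-u_n^\chi)^{1/2}\le2\epsilon+o(1).$$
By (11), $\|\Gamma_ny_n-\Phi_nu_n^\chi\|\le c\epsilon+o(1)$. Finally,
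$$\Phi_nu_n^\chi=\int_0^1\phi_n\,\mathcal K\chi\to\int_0^1\phi^\circ\chi,$$
and this limit is within $(\operatorname{tr}\Gamma_0)^{1/2}\epsilon$ of $\Gamma_0y$. Thus $\Gamma_ny_n\to\Gamma_0y$ in $\mathbb F$. The criterion and self-adjointness give $\Gamma_n=\gamma_n\oplus\Gamma_0+o(1)$, with $\gamma_n=\langle e,\Gamma_ne\rangle$.

*Step 2: $\gamma_n$ for $p>1$.* Let $u_n=G_n\Phi_n^*e$. By Proposition 4.2, $U_n\to G\zeta$ in $L^2$ and $\int|x|^pU_n^2$ is bounded. Since $p>1$, the convergence also holds in $L^1$. By (12),
$$\gamma_n=\langle e,\Phi_nu_n\rangle\to\zeta(G\zeta)>0.$$

*Step 3: $\gamma_n$ for $p=1$.* Choose $r>0$ with $t_0+2r<1$ and $\alpha\ge\alpha(t_0)/2$ on $[t_0,t_0+2r]$. Put $R=r/\ell$ and
$$u(x)=\min\{x-1,\ 1/x-1/R\}\,\mathbf 1\{1\le x\le R\}.$$
Then $u\ge0$, $\|u'\|\le c$, $\int u\ge\log R-c$, and $\int(1+x)u^2\le\log R+c$. For large $n$, the function $U$ is supported in $[0,2R]\subset\Omega_n$.

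Lemma A.3 gives $D_n(u)\le\|u'\|^2$, and Jensen's inequality gives $W_n(u)\le c\int(1+x)u^2$. So $P_n(u)\le c\log R$. On the other hand, (12) gives $\langle e,\Phi_nu\rangle^2\ge(\log R)/c$. By the Cauchy–Schwarz inequality and (8),
$$\gamma_n\ge\frac{\langle e,\Phi_nu\rangle^2}{(H_n+z)(u)}\ge\frac1c.\qquad∎$$

### Appendix E: Proof of Theorem 3.3

Let $\xi_i=(\xi_{i\nu})_{\nu\le M}$ and $\Xi=n^{-1}\sum_i\xi_i\xi_i^T$. Wick's formula gives $\|\Xi-I\|=O_P(r_n)$. Hence both the supremum and the Lipschitz constant of $\overline v-v$ are $O_P(r_n)$.

For a polynomial $\pi$, the Hermite expansion gives
$$|\operatorname{Cov}(\pi(\xi_i),\pi(\xi_j))|\le|\rho_{ij}|\operatorname{Var}\pi(\xi_1).$$
Since $n^{-2}\sum_{i,j}|\rho_{ij}|\le r_n\to0$, every empirical moment of the $\xi_i$ converges in probability to its expectation.

Repeat the decomposition (7) with $\overline v(t_0)$ on the left side, centering $N_n$ and $E_n$ conditionally on the curves. There are three changes.

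First, $D_n+W_n$ becomes
$$\frac{\overline v(t_0)}{v_*}D_n(u)+\frac1\delta\int_0^1\{\overline v(t_0)-\overline v\}F^2.$$
We have $|t-t_0|\le c\ell^{1-p}(w(t)+\delta)$. The change is therefore at most $O_P(r_n\ell^{1-p})P_n(u)=o_P(1)P_n(u)$, and it can be absorbed into $E_n$.

Second, Proposition 4.1 must be proved conditionally. Given the curves, different subjects are independent, though not identically distributed. Lemma A.1, symmetrization and Lyapunov's theorem require only independence. The moment bounds of Appendix C, summed over $i$, hold on the event $n^{-1}\sum_i\|\xi_i\|^8\le c$, whose probability tends to one for large $c$. The limiting covariance is unchanged, because
$$\frac1n\sum_i\mathbb E\{(X_i(t)+\sigma\varepsilon_{i1})^4\mid X_i\}\to\mathbb E(X(t)+\sigma\varepsilon_{11})^4$$
in probability, uniformly in $t$. So Proposition 4.1 remains true.

Third, take $\mathbb F=\mathbb R^M$ and $\phi=\sqrt{1-1/m}\,(\sqrt{\lambda_\nu}\psi_\nu)_{\nu\le M}$. Then $S_n$ becomes $\Phi_n^*(\Delta_n')^{-1}\Phi_n$, where $\Delta_n'=\Delta_n^{1/2}\Xi^{-1}\Delta_n^{1/2}$. With probability tending to one this matrix is well defined and positive definite, and it converges in probability to $0\oplus I$. These are the only properties of $\Delta_n$ used to deduce (6). The first assertion follows.

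The shift $\overline v(t_0)-v_*$ is a centered Gaussian quadratic form with variance $2C(t_0,t_0)^2r_n^2/(m\,g(t_0))^2$. Its fourth moment is at most 15 times its squared variance. By the Chebyshev and Paley–Zygmund inequalities, it is $o_P(\delta)$ exactly when $r_n=o(\delta)$. ∎

### Appendix F: The explicit cases

**Proof of Corollary 3.1.** Here $\tau_n^2=q/(a\kappa v_*nh^2)$ and $\delta=(a^2\kappa v_*h^2)^{1/3}$. If $\tau=0$, the square integrable solutions of $-u''+xu=\Lambda u$ are the multiples of $\mathrm{Ai}(x-\Lambda)$. The condition $u(0)=0$ then gives (i). Part (ii) is Theorem 3.2 with $\beta=4/\tau^2$. ∎

**Proof of Corollary 3.2.** Here $\tau=0$ and $\delta=\sqrt{a\kappa v_*}\,h$. The unitary Fourier transform preserves the form $\int(|u'|^2+x^2|u|^2)$. It turns the constraint $\int u=0$ into a Dirichlet condition at the origin.

The transformed operator is thus a direct sum of two Dirichlet harmonic oscillators on half-lines. Each has eigenvalues $4j-1$, with eigenfunction the restriction of the Hermite function $\mathsf h_{2j-1}$. The transformed eigenspace is spanned by $\mathsf h_{2j-1}(\xi)$ and $\operatorname{sign}(\xi)\mathsf h_{2j-1}(\xi)$. Transforming back gives $\mathsf h_{2j-1}$ and its Hilbert transform. ∎

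**Proof of Proposition 3.1.** (i) Reverse time, so that $t_0=0$ and $w(t)=t/m$. Then $C^\circ(s,t)=\min(s,t)-st$ is the Dirichlet Green function of $-d^2/dt^2$, and the integral in **C2** is finite. A number $\theta>0$ is an eigenvalue of $\Gamma$ exactly when
$$-y''=\frac{m-1}{\theta t}\,y,\qquad y(0)=y(1)=0,$$
has a nonzero solution. The solutions vanishing at zero are the multiples of $\sqrt t\,\mathsf J_1\big(2\sqrt{(m-1)t/\theta}\big)$, where $\mathsf J_1$ is the Bessel function.

The eigenvalues are therefore $4(m-1)/j_{1,k}^2$, and they are simple. None equals 1, because the nonzero zeros of $\mathsf J_1$ are transcendental (Siegel, 1929). The listed values of $J$ follow from $j_{1,1}\approx3.832$, $j_{1,2}\approx7.016$ and $j_{1,3}\approx10.173$.

(ii) With $x=t-1/2$ we have $w=x^2/m$, and now $C$ itself is the Dirichlet Green function. Fix $\epsilon>0$. By the Birman–Schwinger principle and Sturm's oscillation theorem, the number of eigenvalues of $A$ above $v_*+\epsilon$ is the number of zeros in $(-1/2,1/2)$ of a nonzero solution of
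$$y''+\frac{m-1}{x^2+m\epsilon}\,y=0,\qquad y(-1/2)=0.$$
Substitute $x=\sqrt{m\epsilon}\sinh s$ and $y=\sqrt{\cosh s}\ \widetilde y(s)$. The equation becomes
$$\widetilde y''+\Big(m-\frac54+\frac34\operatorname{sech}^2s\Big)\widetilde y=0$$
on an interval of length $\log(1/\epsilon)+O(1)$. Since $\operatorname{sech}^2$ is integrable, the Prüfer angle shows that the number of zeros is $\pi^{-1}\sqrt{m-5/4}\,\log(1/\epsilon)+O(1)$ as $\epsilon\to0$. Inverting this count gives the claim. ∎
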